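# The Five Label Complexities of Online Active Learning with Bounded Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner sees an i.i.d. stream of instances and, for each one, either queries a noisy label or supplies its own. Huang, Salgia and Zhao showed that its total excess error can stay bounded with sublinearly many queries, given finite VC dimension, a finite disagreement coefficient and known Tsybakov noise. We determine the cost of bounded regret for every hypothesis class, when one policy must serve all distributions and constants may depend on the distribution. Under Tsybakov noise with parameter $\alpha\in(0,1)$, the optimal number of queries in $T$ rounds is one of the following: nearly logarithmic; $\Theta(T^{\frac{2-2\alpha}{2-\alpha}}\log^{\frac{\alpha}{2-\alpha}}T)$; $o(T)$ but with no fixed sublinear rate; $\varepsilon T$ for every $\varepsilon>0$ but not $o(T)$; or $(1-o(1))T$. Each case has a combinatorial characterization. In particular, the infimal query fraction is always 0 or 1, and linear separators in the plane do not admit bounded regret with sublinearly many queries.

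## I. Introduction

We consider a learner that receives independent instances $X_1,X_2,\dots$ from an unknown distribution. In each round it either queries the noisy label $Y_t$ or labels the instance itself and receives no feedback. Its regret is the expected number of errors on self-labeled rounds in excess of those of the Bayes classifier $h^*$. Its label complexity is the expected number of queries.

Huang, Salgia and Zhao [1] showed that regret can stay bounded while the fraction of queried rounds tends to zero. A system that screens a stream with human help can then phase out the annotator at a finite total cost in accuracy. Their guarantee requires a bound on the disagreement coefficient, which depends on the unknown distribution and can be infinite even for intervals. We ask which hypothesis classes admit this phenomenon under every distribution, and how many labels it takes.

### A. Previous Work on Active Learning

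*a) Offline Active Learning:* Disagreement-based learning began with [2] and was made robust to noise in [3], [4]. Its worst-case behavior is governed by the star number [5]. Allowing distribution-dependent constants changes the achievable rates [6], [7]. Bousquet et al. [8] classified such *universal* rates for passive learning, and Hanneke and Moran [10] treated the agnostic case. The closest classification to ours is that of Hanneke, Karbasi, Moran and Velegkas [9], who introduced star trees and found four universal rates for noise-free pool-based active learning. These rates describe the error of a final classifier and do not charge for errors made along the way.

*b) Online Active Learning:* Tradeoffs between errors and queries were studied in [11]–[13], with error bounds that grow with the horizon. The OLA algorithm of [1] has regret at most $1/2$ and uses $O(dT^{\frac{2-2\alpha}{2-\alpha}}\log^2T)$ labels. Selective classification that always agrees with $h^*$ is also governed by the disagreement region and the star number [14]–[16]. Abstention against adversarial injections was studied in [17], [18].

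### B. Main Results

Let $\phi_\alpha(T)=T^{\frac{2-2\alpha}{2-\alpha}}(\ln T)^{\frac{\alpha}{2-\alpha}}$. Every class has exactly one of five types, defined in Sec. II-D.

| Type | Structure | Labels for bounded regret | Example |
|---|---|---|---|
| I | no Littlestone tree | $\log T$, up to an arbitrarily slowly growing factor | thresholds on $\mathbb N$ |
| II | Littlestone tree, no star tree | $\Theta(\phi_\alpha(T))$ | intervals |
| III | star tree, no Cantor tree | $o(T)$, with no fixed sublinear rate | all classifiers on $\mathbb N$ |
| IV | Cantor tree, no shattered Cantor set | $\varepsilon T$ for every $\varepsilon>0$, but not $o(T)$ | halfplanes |
| V | shattered Cantor set | $(1-o(1))T$ | convex polygons |

The last three rows hold under every noise model between noise-free labels and the bare assumption that the Bayes label is almost surely unique. Two consequences follow.

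- Bounded regret with sublinear label complexity is possible exactly when the class has no Cantor tree. Finite VC dimension is neither necessary nor sufficient.
- Either any positive fraction of the labels suffices for bounded regret, or asymptotically all of them are needed.

*a) Algorithm Design:* We assign an ordinal rank to every consistent sample. The learner queries a short batch, keeps its statistically plausible labelings, and then considers only those continuations that preserve the highest surviving rank. This discards much of the usual disagreement region. For Type IV we replace disagreement by a vote over shattered tuples, an idea taken from [7] and [17].

*b) Analysis Techniques:* The use of ordinal ranks, and of the boundedness theorem to make them countable, follows [8]. We apply that theorem to a relation on probability measures, which allows uncountable branching. Noise is handled by showing that every plausible labeling is exactly correct on most short blocks of the batch. The lower bounds for Types III–V hide rare flipped labels in the stream, a device also found in [16], [18]. For Type V we combine it with a Baire category argument.

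*c) Performance Comparison:* On Type II classes we lower the logarithmic factor of [1] and prove that the new factor is optimal. We need no knowledge of the horizon or the noise, and no bound on the VC dimension or the disagreement coefficient. In exchange, our regret constant depends on the distribution, which is unavoidable in general (Sec. V-B). For particular distributions with finite disagreement coefficient, [1] also gives fast rates on VC classes of Types III and IV. Our results concern all distributions, and we make no claim of computational efficiency.

## II. Problem Formulation

### A. Instances and Hypotheses

The instance space $\mathcal X$ is Polish. The class $\mathcal H=\{h_\vartheta\}$ has at least two members and is indexed by a Polish space, with $(\vartheta,x)\mapsto h_\vartheta(x)\in\{0,1\}$ Borel.

An *example* is a point $z=(x,y)$ of $\mathcal Z=\mathcal X\times\{0,1\}$, and $\bar z=(x,1-y)$. A *sample* is a finite sequence of examples. We write $SU$ for concatenation and $U^{(i)}$ for $U$ with its $i$th label flipped.

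Let $\Sigma^0$ be the set of samples consistent with some $h\in\mathcal H$. It is analytic. A *family* is a set $\Sigma\subseteq\Sigma^0$ that contains, with each $S$, every sample formed from entries of $S$. Families play the role of the partial concept classes of [20]. The analogue of a version space is the family
$$\Sigma_S=\{U:SU\in\Sigma\}.$$
A family *shatters* a tuple of instances if it contains all labelings of the tuple. Its region of disagreement $\mathcal D(\Sigma)$ is the set of single instances that it shatters.

### B. Bayes Optimizer and Noise Condition

For a distribution $P$ on $\mathcal Z$ with marginal $P_X$, put $\eta(x)=P(Y=1\mid X=x)$, $h^*=\mathbb 1[\eta\ge1/2]$ and $\rho(h,h')=P_X(h\ne h')$. Let $P^*$ be the law of $(X,h^*(X))$. An i.i.d. sample from $P^*$ is *clean*. We say that $P$ *fits* $\Sigma$ if clean samples of every length lie in $\Sigma$ almost surely.

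We call $P$ *admissible* if it fits $\Sigma^0$ and $P_X(\eta=1/2)=0$. Fitting $\Sigma^0$ is the closure of the assumption $h^*\in\mathcal H$. It holds whenever $\inf_{h\in\mathcal H}\rho(h,h^*)=0$, which is the convention of [8], and for VC classes the two are equivalent.

For $\alpha\in(0,1)$, let $\mathcal P_\alpha$ be the set of admissible $P$ satisfying the Tsybakov condition: for some $c$ and all $\gamma>0$,
$$P_X(|2\eta-1|\le\gamma)\le c\,\gamma^{\alpha/(1-\alpha)}.$$
The Massart set $\mathcal P_1$ consists of the admissible $P$ with $|2\eta-1|$ bounded away from zero.

### C. Learning Policies and Performance Measure

A policy is universally measurable, may be randomized, and does not know $P$ or the horizon. After seeing $X_t$ it either queries ($\upsilon_t=1$) or predicts a label $\lambda_t$ ($\upsilon_t=0$). As in [1], define
$$Q_P(T)=\mathbb E\sum_{t\le T}\upsilon_t,\qquad R_P(T)=\mathbb E\sum_{t\le T:\,\upsilon_t=0}\big(\mathbb 1[\lambda_t\ne Y_t]-\mathbb 1[h^*(X_t)\ne Y_t]\big).$$
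The function $R_P$ is nondecreasing. The regret is *bounded* under $P$ if $\sup_TR_P(T)<\infty$.

### D. The Five Types

A *star* of size $k$ in $\Sigma$ is a sample $U\in\mathcal Z^k$ with $U^{(i)}\in\Sigma$ for every $i$. A *Cantor star* is a Cantor set $C\subseteq\mathcal Z$ such that every tuple of distinct points of $C$ is a star. Here a Cantor set is a homeomorphic copy of $\{0,1\}^{\mathbb N}$. Consider three properties of a family $\Sigma$:

- (a) $\mathcal D(\Sigma)\neq\emptyset$;
- (b) $\Sigma$ has stars of every size;
- (c) $\Sigma$ has a Cantor star.

**Definition 1.** A *Littlestone tree*, *star tree* or *Cantor tree* is a nonempty family $\mathcal K$ such that $\mathcal K_S$ has property (a), (b) or (c), respectively, for every $S\in\mathcal K$. A *shattered Cantor set* is a Cantor set in $\mathcal X$ whose finite subsets are all shattered by $\Sigma^0$.

The first two notions restate the infinite trees of [8] and [9], with $\mathcal K$ consisting of the samples formed from finite paths.

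Property (c) implies (b). Property (b) implies (a), because $U^{(1)}$ and $U^{(2)}$ give the first instance opposite labels. The consistent samples on a shattered Cantor set form a Cantor tree. Hence the rows of the table in Sec. I-B partition all classes.

## III. The Rank-Adaptive Learning Algorithm

The algorithm, called RAL, has variants I–IV. Each variant applies to all classes of that type or lower.

### A. Ranks

Variants I, II and III use properties (a), (b) and (c), respectively. Define
$$\Sigma^{\xi+1}=\{S:\ \Sigma^\xi_S\text{ has the property}\},$$
and take intersections at limit ordinals. This is a decreasing sequence of families.

**Lemma 1.** Each $\Sigma^\xi$ with $\xi$ countable is analytic. If $\mathcal H$ has no tree of the corresponding kind, then $\Sigma^\xi=\emptyset$ for some countable $\xi$.

The proof is in Appendix A. The *rank* of $S\in\Sigma^0$ is the largest $\xi$ with $S\in\Sigma^\xi$. Lemma 1 makes all the rules below universally measurable.

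### B. Threshold Design

We use a pairwise threshold in the spirit of [1], [4]. Fix a family $\Sigma$, a batch $(X_t,Y_t)_{t\le b}$ and a level $\ell>0$. For $v\in\{0,1\}^b$, let $S(v)=((X_t,v_t))_{t\le b}$ and $\mathrm{err}(v)=\#\{t:v_t\ne Y_t\}$. With $\|\cdot\|$ denoting Hamming distance, put
$$L=\{v:S(v)\in\Sigma\},\qquad\Lambda=\ell+\ln|L|,$$
$$V=\Big\{v\in L:\ \mathrm{err}(v)-\mathrm{err}(v')\le\sqrt{2\Lambda\|v-v'\|}\ \text{ for all }v'\in L\Big\}.\tag{1}$$
The set $V$ is nonempty whenever $L$ is. For any family $\Gamma$, write $\Gamma[V]=\bigcup_{v\in V}\Gamma_{S(v)}$.

### C. The Basic Structure

Let $T_j=2^{2^j}$. The first two rounds are queried. Epoch $j\ge1$ consists of the rounds in $(T_{j-1},T_j]$ and uses
$$\ell=\ell_j=2\ln T_j,\qquad n=n_j=\lceil g_j\ell_j\rceil.$$
In variant I, $g_j=g(T_{j-1})$ for a chosen nondecreasing unbounded function $g\ge1$. In the other variants, $g_j=j$. Each epoch runs the following procedure afresh until its rounds are used up.

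**Screening.** Query $n$ rounds and compute $V$ from (1) with $\Sigma=\Sigma^0$. Let $\hat\xi$ be the largest rank of $S(v)$ over $v\in V$, except that $\hat\xi=0$ in variant IV. Set $\Gamma=\Sigma^{\hat\xi}[V]$.

**Variants I and III.** Apply the *disagreement rule* of $\Gamma$: predict $y$ if it is the only label with $(X_t,y)\in\Gamma$, and otherwise query.

**Variant II.** Set $\Gamma^0=\Gamma$. In phase $i=0,1,\dots$, apply the disagreement rule of $\Gamma^i$ for $2^i$ rounds. Compute $V_i$ from (1) on these rounds with $\Sigma=\Gamma^i$, and set $\Gamma^{i+1}=\Gamma^i[V_i]$. All members of $L$ agree on the unqueried rounds, so (1) needs only the queried labels.

**Variant IV.** Fix $q\in(0,1)$. Query $n^2$ more rounds and arrange their instances in $n$ rows. For a family $\Sigma$, let $\hat w_k(\Sigma)$ be the fraction of rows whose first $k$ entries are shattered by $\Sigma$. Thus $\hat w_0(\Sigma)=\mathbb 1[\Sigma\ne\emptyset]$. Let $k$ be the least integer in $[0,n)$ with $\hat w_{k+1}(\Gamma)\le q^{k+1}$, and query every round if there is none. Call $y$ *plausible* at $x$ if
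$$\hat w_k(\Gamma_{(x,y)})\ge\tfrac34\hat w_k(\Gamma).$$
Predict $y$ if it is the only plausible label, and otherwise query.

## IV. Analysis of Regret and Label Complexity

We first describe what the threshold achieves. Let $v^*=(h^*(X_t))_{t\le b}$, and let $N_\gamma$ count the instances in the batch with $|2\eta-1|\le\gamma$.

**Lemma 2.** Suppose $P$ fits an analytic family $\Sigma$. With probability at least $1-e^{-\ell}$, we have $v^*\in V$ and
$$\|v-v^*\|\le\max\{2N_\gamma,\ 32\Lambda/\gamma^2\}\quad\text{for all }v\in V\text{ and }\gamma>0.$$

The proof is in Appendix B.

### A. Regret

**Theorem 1.** For each variant of RAL and every admissible $P$, the expected total number of self-labeled rounds with $\lambda_t\ne h^*(X_t)$ is finite. In particular, the regret is bounded.

### B. Label Complexity

**Theorem 2.** For every admissible $P$:

1. Variant I has $Q_P(T)=O(g(T)\log T)$.
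2. Variant II has $Q_P(T)=O(\phi_\alpha(T))$ if $P\in\mathcal P_\alpha$ with $\alpha<1$, and $Q_P(T)=O(\log^2T)$ if $P\in\mathcal P_1$.
3. Variant III has $Q_P(T)=o(T)$.
4. Variant IV has $\limsup_TQ_P(T)/T\le5q$.

Theorems 1 and 2 are proved together in Appendix C. For variants I–III, screening finds the last family $\Sigma^\xi$ that $P$ fits. Fitting this family prevents errors, and not fitting the next one limits disagreement. For variant IV, the correct label preserves almost all shattered tuples, and both labels can do so only rarely.

### C. Order Optimality

**Theorem 3.** Fix $\alpha\in(0,1)$ and a policy whose regret is bounded under every $P\in\mathcal P_\alpha$. Each conclusion below holds for some $P\in\mathcal P_\alpha$.

1. For every class, $Q_P(T)=\Omega(\log T)$.
2. If there is a Littlestone tree, $Q_P(T)\ge\phi_\alpha(T)/64$ for infinitely many $T$.
3. If there is a star tree and $f(T)=o(T)$ is given, $Q_P(T)\ge f(T)$ for infinitely many $T$.
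4. If there is a Cantor tree, $\liminf_TQ_P(T)/T>0$.
5. If there is a shattered Cantor set, $Q_P(T)/T\to1$.

In parts 3–5, $P$ is noise-free, and bounded regret is needed only under noise-free admissible distributions.

The proof is in Appendix D. Lower bounds along a subsequence, as in parts 2 and 3, are the standard notion for universal rates [8]. Since querying every round gives zero regret, Theorems 1–3 establish the whole table.

## V. Extensions and Discussions

### A. Misspecified Classes

The sublinear and small-fraction guarantees do not require the class to contain the Bayes classifier. Write $\epsilon(h)=P(h(X)\ne Y)$.

**Theorem 4.** Let $P$ be any distribution with some $h^*\in\mathcal H$ such that, for every $r>0$,
$$\inf\{\epsilon(h)-\epsilon(h^*):h\in\mathcal H,\ \rho(h,h^*)\ge r\}>0.$$
In screening, use $V=\{v\in L:\mathrm{err}(v)\le\min_L\mathrm{err}+8\sqrt{n\Lambda}\}$. Then Theorems 1 and 2 hold for variants I, III and IV, with regret measured against this $h^*$.

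### B. A Uniform Regret Constraint

The next result shows when the constant $1/2$ of [1] can be kept. Intervals fail its condition, because negative examples on a Cantor set form a Cantor star.

**Theorem 5.** Some policy has $\sup_TR_P(T)\le1/2$ and $Q_P(T)=o(T)$ for every admissible $P$ if and only if $\Sigma^0$ has no Cantor star.

Both theorems are proved in Appendix E.

## VI. Examples

*Type I.* Thresholds on $\mathbb N$ have no Littlestone tree. Neither do the monotone classifiers on $\mathbb N^2$, which have infinite VC dimension [8].

*Type II.* Intervals on $[0,1]$ have a Littlestone tree, by bisection. A star tree would contain a positive example $z=(o,1)$, so it suffices to show that $\Sigma^0_z$ has no star of size five. Two of its entries would have the same label and lie on the same side of $o$. If they are positive, the nearer one cannot be flipped alone. If they are negative, the farther one cannot.

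*Type III.* For the class of all classifiers on $\mathbb N$, the family $\Sigma^0$ is a star tree. A countable space contains no Cantor set.

*Type IV.* Halfplanes have finite VC dimension, so they shatter no Cantor set. Let $\mathcal K$ consist of the samples strictly separated by a line $u_2=au_1+b$, with the positives above. For $S\in\mathcal K$, the separating pairs $(a,b)$ form an open set. Choose one pair, and give label 0 to the points $(u,\,au+b-\kappa u^2)$ with $u$ in a Cantor subset of $[0,1]$.

For small $\kappa>0$, every tangent to this arc still separates $S$. Lowering a tangent slightly flips its point of tangency and none of finitely many other given points of the arc. So $\mathcal K$ is a Cantor tree. By central projection, homogeneous separators on the sphere in $\mathbb R^d$, $d\ge3$, are also of Type IV.

*Type V.* Convex polygons shatter every finite subset of a circle.

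## VII. Conclusion

Four combinatorial obstructions determine the universal label complexity of bounded regret. Two questions remain. One is the exact slowly growing factor for individual Type I classes. The other is how fast regret must grow on a Type IV class when the query fraction is required to vanish.

## Appendix A: Proof of Lemma 1

Analytic sets are universally measurable and are closed under countable unions, countable intersections, and Borel images and preimages. We also use the following facts about Polish spaces.

- **(F1)** If $E$ is an analytic subset of a product, with sections $E_s$, then $\{(s,\mu):\mu(E_s)=1\}$ is analytic [21, Thm. 29.26].
- **(F2)** An analytic relation has a universally measurable selection on its domain [21, Thm. 18.1].
- **(F3)** A well-founded analytic relation has countable rank [21, Thm. 31.1].
- **(F4)** Let $\nu$ be a nonatomic probability measure with $\nu^k(A_k)=1$ for all $k\ge1$. Then there is a Cantor set whose $k$-tuples of distinct points all lie in $A_k$, for every $k$. This is Mycielski's theorem [22], transferred from Lebesgue measure by [21, Thms. 17.41 and 13.6].

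A *diffuse star* is a probability measure $\nu$ on $\mathcal Z$ such that $\nu^k$-almost every tuple is a star, for every $k$. It is nonatomic, since $(z,z)$ is never a star. By (F4), and because every Cantor set carries a nonatomic measure, an analytic family has a diffuse star if and only if it has a Cantor star.

For analytic $\Sigma$, each property therefore takes the form "$\beta_a(\Sigma)=1$ for some $a$". Here $a$ ranges over a Polish space and $\beta_a$ is the following Borel kernel to samples.

- (a) The parameter is an instance $x$, and $\beta_x$ is uniform on $(x,0)$ and $(x,1)$.
- (b) The parameter is a sequence $(U_k)\in\prod_{k\ge1}\mathcal Z^k$. Draw $k$ with probability $2^{-k}$ and $i\le k$ uniformly, and output $U_k^{(i)}$.
- (c) The parameter is a probability measure $\nu$. Draw $k$ and $i$ in the same way, draw $U\sim\nu^k$, and output $U^{(i)}$.

By (F1) and induction, $\Sigma^\xi$ is analytic for countable $\xi$.

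Suppose all these families are nonempty. We construct a tree. Consider probability measures $\mu$ on samples with $\mu(\Sigma^0)=1$. Write $\mu'\prec\mu$ if there is a joint law of $(S,a)$ with $S\sim\mu$ such that drawing $U\sim\beta_a$ gives $SU\sim\mu'$. This relation is analytic.

Assume it is well-founded, with rank function $|\cdot|$. We claim that $\mu(\Sigma^\xi)=1$ implies $|\mu|\ge\xi$. The initial and limit steps are immediate. If $\mu(\Sigma^{\xi+1})=1$, use (F2) to select $a(S)$ with $\beta_{a(S)}(\Sigma^\xi_S)=1$. This gives $\mu'\prec\mu$ with $\mu'(\Sigma^\xi)=1$, so $|\mu|\ge\xi+1$. The empty sample belongs to every nonempty family, so its point mass has uncountable rank. This contradicts (F3).

There is therefore a sequence $\mu_0\succ\mu_1\succ\cdots$. Disintegrating the witnessing joint laws gives a Markov chain with marginals $\mu_j$. Each step draws $a$ from a Borel kernel and appends $U\sim\beta_a$. Choose a Borel set $B\subseteq\Sigma^0$ of full measure under every $\mu_j$. Let $B_j$ be the Borel set of samples in $B$ from which the chain, started at step $j$, almost surely stays in $B$.

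Then $\mu_0(B_0)=1$, and each $S\in B_j$ has some $a$ with $\beta_a\{U:SU\in B_{j+1}\}=1$. The smallest family containing all the $B_j$ is analytic and is the required tree. ∎

## Appendix B: Proof of Lemma 2 and Accuracy of Screening

*Proof of Lemma 2.* Condition on the instances. This fixes $L$, and $v^*\in L$ almost surely. For $v\in L$ let $d=\|v-v^*\|$. The difference $\mathrm{err}(v)-\mathrm{err}(v^*)$ is a sum of $d$ independent signs, and its mean is
$$G=\sum_{t:\,v_t\ne v_t^*}|2\eta(X_t)-1|.$$
By Hoeffding's inequality and a union bound, with probability at least $1-e^{-\ell}$ the difference is at least $G-\sqrt{2\Lambda d}$ for all $v\in L$.

Since $G\ge0$, this gives $v^*\in V$. For $v\in V$ it gives $G\le\sqrt{8\Lambda d}$. If $d>2N_\gamma$, then $G\ge\gamma d/2$, so $d\le32\Lambda/\gamma^2$. ∎

The next lemma is a form of Talagrand's Glivenko–Cantelli criterion [19]. We include a proof. Let $A_k$ be the set of $k$-tuples shattered by $\Sigma^0$, and put $\sigma_k=P_X^k(A_k)$.

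**Lemma 3.** If there is no shattered Cantor set, then $\sigma_k^{1/k}\to0$.

*Proof.* Suppose $\sigma_m\ge e^{-cm}$ for infinitely many $m$. For these $m$, the law $P_X^m(\cdot\mid A_m)$ is exchangeable and has relative entropy at most $cm$ with respect to $P_X^m$. By superadditivity, its $k$-dimensional marginal has relative entropy at most $cm/\lfloor m/k\rfloor\le2ck$. For each $k$ the marginal densities are thus uniformly integrable, and they vanish off $A_k$.

By the Dunford–Pettis theorem and diagonalization, they converge weakly in $L^1(P_X^k)$ along one subsequence for all $k$. The limits are consistent exchangeable laws concentrated on the $A_k$. De Finetti's theorem gives a measure $\nu$ with $\nu^k(A_k)=1$ for all $k$. It is nonatomic because $(x,x)\notin A_2$. Now (F4) gives a shattered Cantor set. ∎

From now on, *w.h.p.* means with probability $1-O(T_j^{-2})$ in epoch $j$. Since $n_j/\ell_j\to\infty$, this covers every event whose failure probability is exponentially small in $n$.

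**Lemma 4.** Suppose there is no shattered Cantor set and $P$ is admissible. For each fixed $r>0$, screening satisfies w.h.p.
$$v^*\in V\quad\text{and}\quad\|v-v^*\|\le rn\ \text{ for all }v\in V.$$

*Proof.* By Pajor's inequality [23], $|L|$ is at most the number of shattered subsets of the batch. By Lemma 3, for each $u>0$,
$$\mathbb E|L|\le\sum_k\binom nk\sigma_k\le C_u(1+u)^n.$$
Markov's inequality gives $\ln|L|\le2un$ except with probability $C_ue^{-un}$. Hence
$$\Lambda/n\text{ is w.h.p. below any fixed positive constant.}\tag{2}$$
Choose $\gamma>0$ with $P_X(|2\eta-1|\le\gamma)\le r/4$. Then $N_\gamma\le rn/2$ w.h.p., and Lemma 2 applies. ∎

## Appendix C: Proof of Theorems 1 and 2

Since $\sum_j\ell_j/T_j<\infty$, events of probability $O(\ell_jT_j^{-2})$ in each round of epoch $j$ contribute $O(1)$ queries and disagreements with $h^*$ in total.

The epochs begun by time $T$ satisfy $\sum_j\ell_j\le8\ln T$. Screening therefore costs $O(g(T)\log T)$ in variant I and $O(\log T\log\log T)$ otherwise. The rows in variant IV cost a power of $\log T$.

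We repeatedly use the following consequence of Fubini's theorem:
$$\text{if $P$ fits $\Sigma$, then almost surely on $\{v^*\in V\}$ it fits $\Sigma[V]$.}\tag{3}$$
When $P$ fits a family, every prediction of its disagreement rule almost surely equals $h^*(X_t)$.

### 1. Identifying the rank

In variants I–III, let $\xi$ be the largest ordinal such that $P$ fits $\Sigma^\xi$. It exists by Lemma 1, because fitting is preserved under countable intersections.

For some $m\ge1$, a clean sample $S$ of length $m$ lies outside $\Sigma^{\xi+1}$ with positive probability. Call such an $S$ an *anchor*. In variant II we also require that $\Sigma^\xi_S$ has no star of size $s$, where $s$ is fixed so that the probability remains positive. Denote this probability by $p$.

Cut $S(v^*)$ into $\lfloor n/m\rfloor$ blocks of length $m$. W.h.p. at least $pn/(4m)$ blocks are anchors. By Lemma 4 with $r=p/(9m)$, each $v\in V$ agrees with $v^*$ on more than half of the anchor blocks.

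Hence no $S(v)$ with $v\in V$ lies in $\Sigma^{\xi+1}$, while $S(v^*)\in\Sigma^\xi$. So w.h.p. $\hat\xi=\xi$, $P$ fits $\Gamma$, and
$$\text{each }U\in\Gamma\text{ lies in }\Sigma^\xi_S\text{ for more than half of the anchor blocks }S.\tag{4}$$
This proves Theorem 1 for variants I and III.

### 2. Variant I

If $x\in\mathcal D(\Gamma)$, then (4) gives an anchor $S$ with $x\in\mathcal D(\Sigma^\xi_S)$. This contradicts $S\notin\Sigma^{\xi+1}$. So w.h.p. the epoch makes no query after screening.

### 3. Variant II

Condition on a successful screening. Suppose $\Gamma$ has a star $U$ of size $2s$. By (4) and averaging, some anchor $S$ has $U^{(i)}\in\Sigma^\xi_S$ for at least $s$ indices $i$. These entries form a star of $\Sigma^\xi_S$, which is impossible.

So $\Gamma$ has no star of size $2s$, and hence shatters no $2s$-tuple. In a completed phase of length $b$, Sauer's lemma gives $|L|\le(b+1)^{2s}$, and thus $\Lambda\le(s+1)\ell$.

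By induction and (3), except with probability $O(\ell e^{-\ell})$, the conclusion of Lemma 2 holds in every phase and $P$ fits every $\Gamma^i$. This proves Theorem 1 for variant II.

Now fix $\gamma>0$ and a round of phase $i+1$ with instance $X$. Let $b=2^i$. Let $W$ be the clean sample formed by the $b$ instances of phase $i$ followed by $X$. Let $N$ count its instances with $|2\eta-1|\le\gamma$, and put
$$D=\lceil2N+32(s+1)\ell/\gamma^2\rceil.$$
Call a position $t$ *loose* if flipping some set $F_t\ni t$ of at most $D+1$ labels turns $W$ into a member of $\Gamma$. On the event above, a query at $X$ almost surely implies $(X,1-h^*(X))\in\Gamma^{i+1}$. By Lemma 2, the last position is then loose.

To count loose positions, keep each position independently with probability $1/(D+1)$. A loose position $t$ is the only kept member of $F_t$ with probability at least $1/(e(D+1))$. The positions for which this happens form a star of $\Gamma$. Hence at most $2es(D+1)$ positions are loose.

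The entries of $W$ are i.i.d. given $\Gamma$. By symmetry, the last position is loose with probability at most $2es\,\mathbb E[D+1]/(b+1)$. Phase $i+1$ thus costs at most $4es\,\mathbb E[D+1]$ queries, apart from the exceptional events.

For $P\in\mathcal P_\alpha$ with $\alpha<1$, take $\gamma=(\ell/b)^{\frac{1-\alpha}{2-\alpha}}$. Then
$$\mathbb E[D+1]=O\big(b^{\frac{2-2\alpha}{2-\alpha}}\ell^{\frac{\alpha}{2-\alpha}}\big).$$
The sums over $b\le T$ and over the $\ell_j$ are geometric, so the total is $O(\phi_\alpha(T))$.

For $P\in\mathcal P_1$, take a fixed $\gamma$ below the margin. Each phase costs $O(\ell_j)$, and the total is $O(\log^2T)$.

### 4. Convergence to the core

For an analytic family $\Sigma$, let $p_m(U)$ be the probability that $SU\in\Sigma$ for a clean sample $S$ of length $m$. Adapting the cores of [7], define
$$\operatorname{core}\Sigma=\{U:p_m(U)=1\text{ for all }m\}.$$

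**Lemma 5.** Fix $\Sigma$, a probability measure $\mu$ on samples, and $\delta>0$. Under the assumptions of Lemma 4, w.h.p. $\mu(\Sigma[V]\setminus\operatorname{core}\Sigma)\le\delta$.

*Proof.* Families are closed under taking subsamples, so $p_{m+m'}\le p_mp_{m'}$. Thus $p_m\to0$ off the core. By dominated convergence we can fix $m$ such that $\mu(\Sigma_S\setminus\operatorname{core}\Sigma)$ has mean at most $\delta/4$ over clean $S$ of length $m$. By Hoeffding's inequality, its average over the blocks of $S(v^*)$ is w.h.p. at most $\delta/2$.

By Lemma 4 with $r=1/(4m)$, every $U\in\Sigma[V]$ lies in $\Sigma_S$ for at least half of the blocks $S$. The required measure is therefore at most twice that average. ∎

### 5. Variant III

Let $E=\{z:\bar z\in\operatorname{core}\Sigma^\xi\}$. We claim that $P^*(E)=0$.

Otherwise put $\nu=P^*(\cdot\mid E)$. Draw a clean sample $S$ of any length $m$ and, independently, $U\sim\nu^k$. Given the $i$th entry of $U$, the law of the other entries of $SU$ is absolutely continuous with respect to $(P^*)^{m+k-1}$. By the definition of the core, $SU^{(i)}\in\Sigma^\xi$ almost surely. So $\nu$ is a diffuse star of $\Sigma^\xi_S$ for almost every $S$. Then $P$ fits $\Sigma^{\xi+1}$, contrary to the choice of $\xi$.

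Apply Lemma 5 to $\Sigma^\xi$, with $\mu$ the law of $\bar z$ for $z\sim P^*$. For every $\delta>0$, the query probability after screening is w.h.p. at most $\delta$. Hence $Q_P(T)=o(T)$.

### 6. Variant IV

Let $w_k(\Sigma)$ be the $P_X^k$-measure of the tuples shattered by $\Sigma$, and put $c_k=w_k(\operatorname{core}\Sigma^0)$. By Lemma 3, fix $k_0\ge1$ with $\sigma_{k_0}\le q^{k_0}/2$. Let $\delta=q^{k_0}/12$.

Fix a round after the rows, with instance $X$, and let $z=(X,h^*(X))$. W.h.p. the following hold for all $k\le k_0$.

- $w_k(\Gamma)\le c_k+\delta$. This is Lemma 5 with accuracy $2^{-k}\delta$, applied to the law of $k$ random instances with uniform labels.
- $w_k(\Gamma_z)\ge c_k$. Indeed $v^*\in V$, and $S(v^*)z$ is clean. By Fubini's theorem, $\Sigma^0_{S(v^*)z}$ shatters almost every tuple shattered by the core.
- $|\hat w_k-w_k|\le\delta$ for each of $\Gamma$, $\Gamma_{(X,0)}$ and $\Gamma_{(X,1)}$. The rows are independent of these families, so Hoeffding's inequality applies.

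Then $\hat w_{k_0}(\Gamma)\le\sigma_{k_0}+\delta\le q^{k_0}$, so the selected $k$ is less than $k_0$. By minimality, $\hat w_k(\Gamma)\ge q^k\ge12\delta$. Therefore
$$\hat w_k(\Gamma_z)\ge\hat w_k(\Gamma)-3\delta\ge\tfrac34\hat w_k(\Gamma).$$
The Bayes label is plausible, which proves Theorem 1 for variant IV.

Let $u(x)$ be the measure of the $k$-tuples shattered by both $\Gamma_{(x,0)}$ and $\Gamma_{(x,1)}$. If both labels are plausible, inclusion–exclusion gives
$$u(X)\ge w_k(\Gamma_{(X,0)})+w_k(\Gamma_{(X,1)})-w_k(\Gamma)\ge\tfrac12\hat w_k(\Gamma)-3\delta\ge q^k/4.$$
Given the screening data and the rows, the mean of $u(X)$ is $w_{k+1}(\Gamma)$, which is w.h.p. at most $q^{k+1}+\delta$. By Markov's inequality, the query probability is at most $5q+O(T_j^{-2})$. ∎

## Appendix D: Proof of Theorem 3

Write $R_P(\tau,T)=R_P(T)-R_P(\tau)$. If two distributions share a Bayes classifier, or are both noise-free, then their values of $Q(T)$ and of $R(\tau,T)$ differ by at most $2T^2$ times their total variation distance. We also use the standard inequality
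$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\ge\mathbb P_0(E)\ln\frac1{\mathbb P_1(E)}-\ln2.\tag{5}$$

### 1. The logarithmic bound

Take $x\in\mathcal D(\Sigma^0)$. Under $P^y$, the instance is always $x$ and the label is $y$ with probability $3/4$. Let $E$ be the event that more than $T/2$ of the first $T$ rounds are self-labeled 0.

If $Q_{P^0}(T)\le T/8$, bounded regret gives $\mathbb P_0(E)\ge1/2$ for large $T$. It also gives $\mathbb P_1(E)=O(1/T)$. The divergence between the observed transcripts is $\frac{\ln3}2Q_{P^0}(T)$, so (5) proves part 1.

### 2. A recursive construction

Parts 2–4 use the following scheme for a tree $\mathcal K$ and a function $f$. We build nested samples $S_k\in\mathcal K$, times $t_k$, and finitely supported distributions $P_k$ whose clean examples occur in $S_k$. Start with one example of $\mathcal K$, its point mass, and $t_0=1$.

At step $k$, put $S=S_k$, $\tau=t_k$ and $\omega=2^{-k}/(32\tau^2)$. We will choose $T=t_{k+1}>\tau$ and form $P_{k+1}$ by mixing into $P_k$, with weight at most $\omega$, a distribution on instances absent from $S$. We will ensure that
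$$R_{P_{k+1}}(\tau,T)\ge\tfrac14\quad\text{or}\quad Q_{P_{k+1}}(T)\ge f(T)+1.\tag{6}$$

The $P_k$ then converge to a discrete distribution $P$ within total variation $1/(16t_k^2)$ of $P_k$. It shares a Bayes classifier with every $P_k$. It is admissible, since each of its clean samples is formed from some $S_k$. For every $k\ge1$,
$$R_P(t_{k-1},t_k)\ge\tfrac18\quad\text{or}\quad Q_P(t_k)\ge f(t_k).$$
If regret is bounded under $P$, the first alternative occurs only finitely often.

Instances in $\mathcal D(\mathcal K_S)$ are absent from $S$. In a star of $\mathcal K_S$ of size at least three, the instances lie in $\mathcal D(\mathcal K_S)$ and are distinct. Indeed, if $x_1=x_2$, then $U^{(1)}$ and $U^{(3)}$ cannot both be consistent.

### 3. Littlestone trees

Let $f=\phi_\alpha/64$ and $\kappa^2=\frac{1-\alpha}{12(2-\alpha)}$. Choose $x\in\mathcal D(\mathcal K_S)$. For large $T$ put
$$p=(\ln T/T)^{\frac\alpha{2-\alpha}},\qquad\gamma=\kappa p^{\frac{1-\alpha}\alpha}.$$
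Then $Tp=\phi_\alpha(T)$ and $Tp\gamma^2=\kappa^2\ln T$. Let $P^y$ give weight $1-p$ to $P_k$ and weight $p$ to $x$, labeled $y$ with probability $(1+\gamma)/2$. Let $N_y$ count the rounds in $(\tau,T]$ in which $x$ is self-labeled $y$.

Suppose $P^0$ fails (6). Then $Q_{P^0}(T)\le Tp/32$ and $\mathbb E_0N_1\le1/(4\gamma)=o(Tp)$. With probability tending to one, $x$ appears at least $Tp/2$ times in $(\tau,T]$ and $N_1\le Tp/8$. With probability at least $3/4$, there are at most $Tp/8$ queries. So $\mathbb P_0(N_0\ge Tp/4)\ge1/2$ for large $T$.

The divergence between the two streams is at most $3Tp\gamma^2$. By (5), $\mathbb P_1(N_0\ge Tp/4)\ge T^{-6\kappa^2}/4$. Hence
$$R_{P^1}(\tau,T)\ge\frac{\gamma Tp}{16}\,T^{-6\kappa^2}\ge\frac\kappa{16}\,T^{6\kappa^2}.$$
For all large $T$, some $P^y$ thus satisfies (6), and we take $S_{k+1}=S(x,y)$.

Choose $T$ large enough that $p\le\omega$ and that $p$ is at most half its previous value. In the limit, the instances with margin at most $u<1$ then have total mass at most $2(u/\kappa)^{\alpha/(1-\alpha)}$. So $P\in\mathcal P_\alpha$, which proves part 2.

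### 4. A hidden flipped label

**Lemma 6.** Let $P^\circ$ be noise-free, with $P^\circ\ge\varepsilon\nu$ for a probability measure $\nu$. Consider a stream in which each round is independently *special* with probability $1/T$. Ordinary rounds are i.i.d. from $P^\circ$. The first special round shows $\bar z$, where $z\sim\nu$ is independent of the past. Let $M$ count the self-labeled rounds in $(\tau,T]$ with $\lambda_t\ne Y_t$. Then
$$\mathbb EM\ge\max\Big\{1-\frac1e-\zeta,\ \frac{1-\zeta}e\Big\},\qquad\zeta=\frac\tau T+\frac{Q_{P^\circ}(T)+R_{P^\circ}(T)}{\varepsilon T}.$$

*Proof.* For $t>\tau$, run the policy for $t-1$ rounds under $P^\circ$ and then present $(x,y)\sim\nu$. Let $a_t$ be the probability that it self-labels $x$ with $y$. Put $a_t=0$ for $t\le\tau$.

Under $P^\circ$, a round $t>\tau$ is a query or an error with probability at least $\varepsilon(1-a_t)$. So $\sum_{t\le T}(1-a_t)\le\zeta T$.

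The first special round is $t$ with probability $\pi_t=(1-1/T)^{t-1}/T$, and $\mathbb EM\ge\sum_{t\le T}\pi_ta_t$. Both bounds follow from $1/(eT)\le\pi_t\le1/T$ and $\sum_{t\le T}\pi_t\ge1-1/e$. ∎

In the next two steps, put $\varepsilon=\omega/2$, require $T\ge\max\{10\tau,1/\varepsilon\}$, and define
$$P^\circ=(1-\varepsilon)P_k+\varepsilon\nu,\qquad P^z=(1-1/T)P^\circ+\delta_{\bar z}/T.$$
Drawing $z\sim\nu$ once and then sampling from $P^z$ gives a stream as in Lemma 6. If $\zeta\le1/5$, then $\mathbb EM>0.43$.

### 5. Star trees

Choose $T$ with $f(T)+\tau+2\le\varepsilon T/10$, and let $N=10T^2$. Dropping one entry from a star of size $N+1$ gives a star $U$ of $\mathcal K_S$ that itself belongs to $\mathcal K_S$. Let $\nu$ be uniform on its entries $z_1,\dots,z_N$.

If $P^\circ$ satisfies (6), take $P_{k+1}=P^\circ$ and $S_{k+1}=SU$. Otherwise $\zeta\le1/5$, so $\mathbb EM>0.43$ under some $P^{z_i}$. Move the mass of $z_i$, which is at most $1/N$, to $\bar z_i$. This changes $\mathbb EM$ by at most $T^2/N=0.1$. The resulting distribution is noise-free, is supported on $S_{k+1}=SU^{(i)}$, and satisfies (6). This proves part 3.

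### 6. Cantor trees

Suppose $\liminf_TQ_P(T)/T=0$ for every noise-free admissible $P$. Let $\nu$ be nonatomic on a Cantor star of $\mathcal K_S$. Every finite part of this star belongs to $\mathcal K_S$, as one sees by flipping an additional point and dropping it. So $P^\circ$ is noise-free and admissible, and we can choose $T$ with $\zeta\le1/5$.

Let $N=10T^3$. Draw $z\sim\nu$ and $U\sim\nu^N$ independently, and replace the component $\nu$ of $P^z$ by the uniform distribution on $U$. The old and new streams can be coupled to agree for $T$ rounds unless an entry of $U$ is drawn twice. That has probability at most $T^2/N$, so $\mathbb EM>0.33$ for the new stream.

Fix distinct points $z,U$ of the Cantor star for which the conditional mean of $M$ is at least $1/4$. This gives a noise-free $P_{k+1}$ supported on $S_{k+1}=S\bar zU\in\mathcal K$.

The first alternative of (6) now holds at every step. The limit is noise-free and admissible but has unbounded regret. This contradiction proves part 4.

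### 7. Shattered Cantor sets

Let $\mu$ be nonatomic on the shattered set. For every Borel classifier $h$, the law $P_h$ of $(X,h(X))$ with $X\sim\mu$ is admissible. These classifiers, modulo null sets, form a complete metric space under $\rho$.

The function $F(h)=\sup_TR_{P_h}(T)$ is finite. It is lower semicontinuous, being a supremum of continuous functions. By Baire's theorem it has a point of continuity $h$.

Fix $\tau<T$. Partition the space into $NT$ cells of equal mass, and flip $h$ on $N$ uniformly chosen cells. The result $h'$ satisfies $\rho(h,h')=1/T$. As $N\to\infty$, the law of the first $T$ examples converges in total variation to that of a stream from $P_h$ whose labels are flipped independently with probability $1/T$.

Lemma 6, with $P^\circ=\nu=P_h$ and $\varepsilon=1$, gives
$$\frac1e\Big(1-\frac{\tau+Q_{P_h}(T)+F(h)}T\Big)\le\sup_{\rho(h',h)\le1/T}\big(F(h')-R_{P_{h'}}(\tau)\big).$$
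As $T\to\infty$, the right side tends to $F(h)-R_{P_h}(\tau)$. This tends to zero as $\tau\to\infty$. Hence $Q_{P_h}(T)/T\to1$, which proves part 5. ∎

## Appendix E: Proofs of Theorems 4 and 5

*Proof of Theorem 4.* Define clean samples using the given $h^*$. For variants I, III and IV, Appendix C uses the observed labels only through Lemma 4, so it suffices to reprove that lemma.

The empirical Rademacher bound and Massart's finite-class lemma [24, Ch. 3] give, with probability at least $1-4e^{-\ell}$,
$$\sup_{h\in\mathcal H}|\hat\epsilon(h)-\epsilon(h)|\le\sqrt{2\ln|L|/n}+3\sqrt{\ell/(2n)}\le4\sqrt{\Lambda/n},$$
where $\hat\epsilon$ is the empirical error rate. Thus $v^*\in V$, and any $h$ realizing a member $v$ of $V$ has excess error at most $16\sqrt{\Lambda/n}$.

Statement (2) depends only on $P_X$. Together with the hypothesis of the theorem, it gives $\rho(h,h^*)\le r/2$ w.h.p. The same uniform bound for the clean labels then gives $\|v-v^*\|\le rn$ w.h.p. ∎

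*Proof of Theorem 5.* If there is no Cantor star, then $\Sigma^1=\emptyset$ in variant III, so $\hat\xi=0$ always. By Lemma 2 and (3), $P$ fits $\Gamma$ in epoch $j$ with probability at least $1-T_j^{-2}$. The regret is at most $\sum_{j\ge1}1/T_j<1/2$, and Theorem 2 gives $o(T)$ queries.

Conversely, let $\nu$ be nonatomic on a Cantor star. Then $\nu$ is noise-free and admissible, and so is $(1-1/T)\nu+\delta_{\bar z}/T$ for each $z$ in the star. Suppose a policy has both stated properties. Apply Lemma 6 with $P^\circ=\nu$, $\varepsilon=1$ and $\tau=0$. Since $\zeta\to0$, for large $T$ one of these mixtures has regret at least $1-1/e-\zeta>1/2$, a contradiction. ∎
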